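# The MDL Estimator of Mutual Information on Independent Periodic Signals: A Zero–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki's estimator $J_n$ maximizes a penalized empirical mutual information over nested equal-frequency histograms. It is designed to be exactly zero for large $n$ when independent variables are sampled i.i.d. We ask whether it also vanishes on two noise-free periodic signals with incommensurate frequencies, such as two sine waves. For piecewise strictly monotone waveforms and almost every pair of frequencies, it does not: $\limsup J_n/\log\log\log n=1/3$. For uniformly random frequencies, the probability of a false alarm has exact order $1/\log n$. With a nondecreasing penalty $\lambda_n\ge 1/2$ per parameter in place of $\frac12\log n$, the estimator is eventually zero for almost all frequencies if and only if $\sum 1/(n\lambda_n)<\infty$. We also bound $\limsup J_n$ for individual frequencies. Finally, when the series diverges, false alarms persist for nonconstant trigonometric polynomials in any number of phases, for almost all frequencies and initial phases.

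**Keywords:** mutual information; independence testing; minimum description length (MDL) principle; histogram; Kronecker sequence; Diophantine approximation

## 1. Introduction

Empirical mutual information is usually positive even for independent variables. Suzuki [1] proposed removing this excess by the minimum description length (MDL) principle. His estimator cuts each variable into $k=2,4,8,\dots$ classes of equal frequency, charges $\frac12\log n$ for each of the $(k-1)^2$ parameters of the table, and keeps the best score. His main statement is that, for i.i.d. samples, the estimate is almost surely zero for large $n$ exactly when the variables are independent.

Nested equal-frequency histograms have also long been applied to deterministic signals [2]. The simplest independent signals are

$$x_i=\sin 2\pi(\theta_0+i\alpha),\qquad y_i=\sin 2\pi(\phi_0+i\beta),$$

with $1,\alpha,\beta$ rationally independent. Their empirical joint distribution tends to a product. For almost all $(\alpha,\beta)$, the error on rectangles is $O(n^{-1}\log^{2+\epsilon}n)$ [3], far below the $n^{-1/2}$ of random sampling. One would therefore expect the estimator to vanish even more readily than it does for random data. Does it?

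In this paper, we show that it almost never vanishes permanently. If $p\alpha+q\beta$ is within $\delta$ of an integer, then the scatter plot stays close to a Lissajous figure for about $1/\delta$ steps. A histogram with about $T=\max(|p|,|q|)$ classes per axis resolves this figure, at a cost of about $T^2\log T$. A false alarm should thus occur when $\delta$ is small compared with $1/(T^2\log T)$. The sum of this quantity over all $(p,q)$ diverges, but only barely.

We turn this observation into a necessary and sufficient condition on the penalty, and we determine the probability and size of the errors. The convergence half must control all depths at once without losing a logarithmic factor, which the global discrepancy bound does not do. A separate argument, based on Parseval's identity, shows that divergence of the same series forces errors for any number of frequencies.

For stochastic models, penalties of order $\log\log n$ often suffice for strong consistency [4], and $\frac12\log n$ suffices for Markov chains even without a bound on the order [5]. In the other direction, Yao [6] showed that no test of independence is consistent for all stationary ergodic processes. His counterexample is constructed from the test. Here a specific estimator fails on almost every member of a classical family, and a slightly larger penalty repairs it on that family.

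The closest mathematical work concerns Kronecker sequences. Beck [3] proved a series criterion for their discrepancy. Marklof [7] and Dolgopyat and Fayad [8] described their counting statistics through random lattices. Our Lemma 2 is an elementary counterpart of the cusp estimate behind the logarithm laws of Kleinbock and Margulis [9]. The perimeter bound in Lemma 3 is related to the transport estimate of Brown and Steinerberger [10] for badly approximable frequencies. To our knowledge, these ideas have not been connected to the penalty of an information criterion.

Section 2 fixes the definitions and recalls the classical tools. Section 3 proves the error bounds and the zero–one law. Section 4 treats individual frequencies, signals with several frequencies, and a kernel test. Section 5 lists what remains open. All logarithms are natural, and $\log^+x=\max(\log x,0)$.

## 2. Background

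### 2.1. The Estimator

Let $n\ge4$, and let $k$ be a power of two with $2\le k\le\sqrt n$. Sort $x_1,\dots,x_n$ and cut the list after the positions $\lfloor an/k\rfloor$, $0<a<k$. Do the same for $y_1,\dots,y_n$. Every class then has between $n/(2k)$ and $2n/k$ members. We break any ties by the time index. (In [1] the cut is shifted instead. For a sine wave of irrational frequency, ties occur for only countably many initial phases.)

Let $I_{n,k}$ be the empirical mutual information of the resulting $k\times k$ table. For a penalty $\lambda_n\ge1/2$, define

$$J_n:=\max\Big\{0,\ \max_k\Big(I_{n,k}-\frac{(k-1)^2\lambda_n}{n}\Big)\Big\}.\tag{1}$$

Suzuki's estimator, measured in nats, is the case $\lambda_n=\frac12\log n$.

### 2.2. Periodic Signals

Let $\mathbb T=\mathbb R/\mathbb Z$. A *waveform with $r$ pieces* is a function $f:\mathbb T\to\mathbb R$ that is strictly monotone on each member of a partition of $\mathbb T$ into at most $r$ arcs. Given two such waveforms $f,g$ and irrational $\alpha,\beta$, we observe

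$$x_i=f(\theta_i),\quad y_i=g(\phi_i),\qquad z_i=(\theta_i,\phi_i)=z_0+i\omega,\quad \omega=(\alpha,\beta).$$

Outside the Appendix, positive constants $C,c$ depend only on $r$. Unnumbered constants may change from line to line.

For an integer vector $h$, we write $|h|$ for its maximum norm. We write $\|\xi\|$ for the distance from $\xi$ to the nearest integer, and $e(\xi)=e^{2\pi\sqrt{-1}\,\xi}$. The symbol $\Pr$ refers to a uniformly distributed $\omega$.

### 2.3. Classical Tools

If $h,h'$ are linearly independent integer vectors, then $h\cdot\omega$ and $h'\cdot\omega$ are independent and uniform on $\mathbb T$.

The *Khintchine–Groshev theorem* [11] states the following. If $\psi>0$, $T^2\psi(T)$ is nonincreasing, and $\sum_T T\psi(T)=\infty$, then for almost every $\omega\in\mathbb T^2$ there are infinitely many $h\in\mathbb Z^2$ with $\|h\cdot\omega\|<\psi(|h|)$.

We also use *Selberg's functions* [12]. For a bounded interval $E$ and $\Delta>0$, there are continuous functions $S^-\le 1_E\le S^+$ with quadratic decay such that $\int|S^\pm-1_E|=1/\Delta$ and $\hat S^\pm(\xi)=0$ for $|\xi|\ge\Delta$. Consequently,

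$$|\hat S^\pm(\xi)|\le\min(|E|,1/|\xi|)+1/\Delta.\tag{2}$$

Let $N(W)$ count the points $z_1,\dots,z_n$ in a product $W$ of two arcs. Attach periodized Selberg functions $S_1,S_2$ to the arcs, and attach $S_3$ to $[\frac12,n+\frac12]$. Poisson summation gives

$$\sum_{i\in\mathbb Z}S_1(\theta_i)S_2(\phi_i)S_3(i)=\sum_{p,q,m\in\mathbb Z}\hat S_1(p)\hat S_2(q)\hat S_3(m-p\alpha-q\beta)\,e(p\theta_0+q\phi_0).\tag{3}$$

The product $S_1^+S_2^+S_3^+$ yields an upper bound on $N(W)$. A lower bound follows from the standard minorant

$$S_1^-S_2^+S_3^++S_1^+S_2^-S_3^++S_1^+S_2^+S_3^--2S_1^+S_2^+S_3^+.$$

## 3. Estimation of Mutual Information for Periodic Signals

### 3.1. Resonances

Call $h=(p,q)\in\mathbb Z^2$ an *$(n,k)$-resonance* if $|h|\le k$ and $n\|h\cdot\omega\|\le1$. Let $Z_{n,k}$ be the number of resonances, including $h=0$. A resonance is *axial* if exactly one of $p,q$ is zero.

**Lemma 1.** There is a constant $C_1$ such that $I_{n,k}\le\log Z_{n,k}+C_1$. If there is no axial resonance, then also $I_{n,k}\ge\log Z_{n,k}-C_1$.

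**Proof.** Let $i$ be uniform on $\{1,\dots,n\}$, and let $A,B$ be the classes of $x_i,y_i$. Divide $\mathbb T$ into $k$ equal arcs, and let $\Theta,\Phi$ be the arcs containing $\theta_i,\phi_i$.

Along the circle, $A$ has at most $rk$ runs and $\Theta$ has at most $k$. Hence $(A,\Theta)$ takes at most $(r+1)k$ values. Each value of $A$ has probability at most $2/k$, so Jensen's inequality bounds the conditional entropy by $H(\Theta|A)\le\log(2r+2)$. The same holds for $H(\Phi|B)$. Therefore

$$H(\Theta)+H(\Phi)-H(\Theta,\Phi)-C\le I_{n,k}\le2\log k-H(\Theta,\Phi)+C.\tag{4}$$

Apply Equation (3) with bandwidths $k,k,1/n$. Each square of side $1/k$ contains at most $8nZ_{n,k}/k^2$ points. Thus $H(\Theta,\Phi)\ge\log(k^2/(8Z_{n,k}))$, which proves the upper bound.

Suppose there is no axial resonance. The same calculation with one spatial variable shows that an arc of length $1/k$ contains at most $4n/k$ of the $\theta_i$, and likewise for the $\phi_i$. Hence $H(\Theta),H(\Phi)\ge\log(k/4)$.

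Let $\mathcal Z=\{h:|h|\le k/20,\ n\|h\cdot\omega\|\le1/20\}$. Divide the ranges of $p$, of $q$, and of the signed remainder of $h\cdot\omega$ into 40 equal parts each. Taking differences of resonances in the fullest box gives $|\mathcal Z|\ge40^{-3}Z_{n,k}$.

If $z$ lies in the same grid square as some $z_i$, then $\|h\cdot(z-z_0)\|\le3/20$ for all $h\in\mathcal Z$. It follows that

$$\Big|\sum_{h\in\mathcal Z}e(h\cdot(z-z_0))\Big|\ge|\mathcal Z|/2.$$

By Parseval's identity, the occupied squares have total area at most $4/|\mathcal Z|$. So $H(\Theta,\Phi)\le\log(4k^2/|\mathcal Z|)$, and Equation (4) gives the lower bound. □

**Lemma 2.** If $n\ge4$, $k^2\le2n$ and $s>1$, then $\Pr\{Z_{n,k}\ge s\}\le Ck^2/(ns^3)$.

**Proof.** At most $8x^2$ nonzero vectors satisfy $|h|\le x$. Thus $\Pr\{Z_{n,k}>1\}\le16k^2/n$, and we may assume $s>324$.

Identify each resonance with the vector $(p,q,m)\in\mathbb Z^3$ for which $\epsilon:=p\alpha+q\beta+m$ satisfies $|\epsilon|\le1/n$. Suppose that $Z_{n,k}\ge s$ and that these vectors span a space of dimension $\rho$. Choose $\rho$ of them that span a parallelepiped of maximal volume. They generate a sublattice of some index $\tau$ in the integer points of that space. By Cramer's rule, every resonance has coordinates in $[-1,1]$ in this basis. Hence $s\le3^\rho\tau$.

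If $\rho=3$, computing the determinant in the coordinates $(p,q,\epsilon)$ gives $\tau\le6k^2/n\le12$. This contradicts $s>324$.

If $\rho=1$, dividing the chosen vector by $\tau$ gives $h\ne0$ with $|h|\le3k/s$ and $\|h\cdot\omega\|\le3/(sn)$. Such an $h$ exists with probability at most $Ck^2/(ns^3)$.

If $\rho=2$, the cross product of the two chosen vectors is $\tau\nu$ for a nonzero $\nu\in\mathbb Z^3$. Direct expansion gives

$$\tau\nu_3=pq'-p'q,\qquad \tau(\nu_1-\nu_3\alpha)=q\epsilon'-q'\epsilon,\qquad \tau(\nu_2-\nu_3\beta)=p'\epsilon-p\epsilon'.$$

Hence $|\nu_3|\le18k^2/s$, and both $|\nu_1-\nu_3\alpha|$ and $|\nu_2-\nu_3\beta|$ are at most $18k/(sn)<1$. In particular, $\nu_3\ne0$. Summing over $|\nu_3|$ bounds the probability by

$$\frac{18k^2}{s}\Big(\frac{36k}{sn}\Big)^2\le\frac{Ck^2}{ns^3}.\qquad\square$$

### 3.2. Exact Vanishing

Because of its additive constant, Lemma 1 cannot show that $J_n=0$. For that purpose we need a bound proportional to $k^2$ at every depth.

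**Lemma 3.** There is a constant $C_2$ with the following property. If $0<L\le\sqrt n$ and

$$n\|h\cdot\omega\|\ge(L/|h|)^{3/2}\quad\text{for all }0<|h|\le L,\tag{5}$$

then $J_n\le\log^+\big(C_2n/(\lambda_nL^2)\big)$.

**Proof.** It suffices to prove, for every $k$, that

$$I_{n,k}\le\log(1+Ck^2/L^2).\tag{6}$$

Indeed, $(k-1)^2\ge k^2/4$, and $\log(1+ax)-x\le\log^+a$ for $a,x>0$. Since $I_{n,k}\le\log k$, we may assume $L\ge1$.

We first show that, if $1/L\le w\le1$ and both sides of $W$ have length at most $w$, then

$$\big|N(W)-n|W|\big|\le Cnw/L.\tag{7}$$

Put $R=wL$, and use Equation (3) with bandwidths $L,L,R/n$. Note that $R/n\le1/2$. For each product in the majorant or minorant, the terms with $h=0$ contribute $n|W|+O(nw/L)$. By Equation (2), the other terms contribute at most

$$C\sum_{\substack{0<|h|\le L\\ n\|h\cdot\omega\|\le R}}\frac{1}{\max(|p|,1/w)\,\max(|q|,1/w)\,\|h\cdot\omega\|}.$$

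Group these terms according to

$$P/2<\max(|p|,1/w)\le P,\qquad Q/2<\max(|q|,1/w)\le Q,\qquad D\le n\|h\cdot\omega\|<2D,$$

where $wP,wQ,D\in\{1,2,4,\dots\}$, $P,Q\le2L$ and $D\le R$.

Set $\sigma=L(4D)^{-2/3}$. By Equation (5), each member of a group has norm greater than $\sigma$, and so does the difference of two distinct members. A nonempty group therefore has $\max(P,Q)>\sigma$ and at most $C((P+Q)/\sigma+PQ/\sigma^2)$ members. It contributes at most

$$C\frac nL D^{-1/3}\Big(\frac1P+\frac1Q\Big)+C\frac n{L^2}D^{1/3}.$$

For fixed $D$, the larger of $P,Q$ has $O(\log 2D)$ possible values, and the reciprocals of the smaller sum to at most $2w$. The first terms thus sum to $O(nw/L)$. The second terms sum to $O(nL^{-2}R^{1/3}\log^2 2R)$, which is also $O(nw/L)$. This proves Equation (7).

A class of $x$ consists of the indices for which $\theta_i$ lies in a union of at most $r$ disjoint arcs. By Equation (7) with $w=1$, the length of this union differs from the relative frequency of the class by at most $C/L$. The same holds for $y$.

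Now apply Equation (7), with $w=\min\{1,C(1/k+1/L)\}$, to the at most $r^2$ rectangles forming a cell. The cell counts $n_{ab}$ and the margins satisfy

$$\Big|\frac{n\,n_{ab}}{n_{a\cdot}n_{\cdot b}}-1\Big|\le\eta:=C\Big(\frac kL+\frac{k^2}{L^2}\Big).$$

The $\chi^2$-divergence of the normalized table from the product of its margins is then at most $\min(\eta,\eta^2)\le Ck^2/L^2$. Equation (6) follows from $I_{n,k}\le\log(1+\chi^2)$. □

### 3.3. Properties

We now establish two claims:

1. For random frequencies, the estimate exceeds $t$ with probability of order $e^{-3t}/\lambda_n$, provided that $\lambda_ne^{6t}$ is small compared with $n$.
2. The sum of these quantities over dyadic sample sizes decides whether the estimate exceeds a nondecreasing level infinitely often.

**Theorem 1.** Fix two waveforms with $r$ pieces and an initial phase $z_0$. For all $n\ge4$ and $t\ge0$,

$$\Pr\{J_n>t\}\le Ce^{-3t}/\lambda_n.$$

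If $\lambda_ne^{6t}\le cn$, then also $\Pr\{J_n>t\}\ge ce^{-3t}/\lambda_n$. In particular, for large $n$, Suzuki's estimator is positive with probability of exact order $1/\log n$.

**Proof.** We prove the upper bound in the following uniform form.

(U) *Let $n_0\ge4$, $\lambda\ge1/2$ and $t\ge0$. Outside a set of $\omega$ of measure at most $Ce^{-3t}/\lambda$, we have $J_n\le t$ for all $n\in[n_0,2n_0]$ with $\lambda_n\ge\lambda$, all $z_0$, and all waveforms with $r$ pieces.*

First take $t=0$. We may assume $\lambda\ge2C_2$. Put $L^2=2C_2n_0/\lambda$. Condition (5) fails at $n_0$ with probability at most

$$\sum_{0<|h|\le L}\frac2{n_0}\Big(\frac L{|h|}\Big)^{3/2}\le\frac{32L^2}{n_0}=\frac{64C_2}\lambda.$$

If it holds at $n_0$, then it holds at every $n\ge n_0$, and Lemma 3 gives $J_n=0$ in the required range. After enlarging $C$, this also covers $t\le C_1$.

Now take $t>C_1$. If $J_n>t$, Lemma 1 gives a $k$ with

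$$Z_{n_0,k}\ge Z_{n,k}\ge\exp\{t-C_1+\lambda k^2/(8n_0)\}.$$

By Lemma 2, the probability of this event is at most

$$Ce^{-3t}\sum_{k=2,4,\dots}\frac{k^2}{n_0}\exp\Big(-\frac{3\lambda k^2}{8n_0}\Big)\le\frac{Ce^{-3t}}\lambda.$$

This proves (U).

For the lower bound, choose a power of two with $k\le\sqrt{n/(2\lambda_n)}<2k$, and let $s=\lceil e^{t+C_1+1}\rceil$. If $c$ is small, then $k\ge s$. Suppose that $0<|h|\le k/s$ and $\|h\cdot\omega\|\le1/(sn)$. Then $h,2h,\dots,sh$ are resonances, so Lemma 1 gives $J_n>t$ unless there is an axial resonance.

The events $\{\|h\cdot\omega\|\le1/(sn)\}$ are pairwise independent when $h$ ranges over primitive vectors up to sign. There are $\asymp(k/s)^2$ such vectors with $|h|\le k/s$. The probabilities therefore sum to

$$\Sigma\asymp\frac{k^2}{ns^3}\asymp\frac{e^{-3t}}{\lambda_n}.$$

By the second moment inequality, the union has probability at least $\Sigma/(1+\Sigma)$. An axial resonance has probability at most $4k/n\le4(\lambda_nn)^{-1/2}$. This is less than half of the preceding bound when $\lambda_ne^{6t}/n$ is small enough. □

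For the almost sure statement, we exclude axial resonances by a condition on each frequency separately:

$$j^2\|j\alpha\|>1\quad\text{and}\quad j^2\|j\beta\|>1\quad\text{for all large integers }j.\tag{8}$$

It holds for almost every $\omega$ by the Borel–Cantelli lemma, and for algebraic irrationals by Roth's theorem [13].

**Lemma 4.** Assume Equation (8), and let $\lambda_n$ be nondecreasing. Let $T=|h|$ be sufficiently large in terms of $\omega$. If a positive integer $s$ satisfies

$$\max\{\|h\cdot\omega\|,\,T^{-4}\}\le\frac1{16s^3T^2\lambda_{T^4}},$$

then $J_n\ge\log s-C_1-1/2$ for some $n\in[T^2,T^4]$.

**Proof.** Choose a power of two $k\in[sT,2sT)$, and let $n=\lceil2k^2\lambda_{T^4}\rceil$. Then

$$k^2\le n\le16s^2T^2\lambda_{T^4}\le T^4.$$

It follows that $\lambda_nk^2/n\le1/2$ and $n\|h\cdot\omega\|\le1/s$. The latter gives $Z_{n,k}\ge s$. Since $k^2\le n$, Equation (8) excludes axial resonances of large norm, and the finitely many others are excluded once $n$ is large. Now apply Lemma 1. □

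**Theorem 2.** Let $\lambda_n\ge1/2$ and $t_n\ge0$ be nondecreasing. For almost every $\omega$, the following hold for all waveforms and all initial phases.

1. If $\sum_n e^{-3t_n}/(n\lambda_n)<\infty$, then $J_n\le t_n$ for all large $n$.
2. If $\sum_n e^{-3t_n}/(n\lambda_n)=\infty$, then $\limsup_n(J_n-t_n)=\infty$.

In particular, $J_n$ is eventually zero for almost every $\omega$ if and only if $\sum_n1/(n\lambda_n)<\infty$. For Suzuki's penalty and almost every $\omega$,

$$\limsup_{n\to\infty}\frac{J_n}{\log\log\log n}=\frac13.\tag{9}$$

**Proof.** For Claim 1, apply (U) with $n_0=2^j$, $\lambda=\lambda_{2^j}$ and $t=t_{2^j}$. The exceptional measures are summable by Cauchy condensation. Apply the Borel–Cantelli lemma for each $r$.

For Claim 2, fix a positive integer $M$, and put

$$s(T)=\lceil M\exp(t_{T^4})\rceil,\qquad \psi(T)=\frac1{16s(T)^3T^2\lambda_{T^4}}.$$

Grouping the given series over $T^4\le n<(T+1)^4$ shows that $\sum T\psi(T)=\infty$. By the Khintchine–Groshev theorem, almost every $\omega$ has infinitely many solutions of $\|h\cdot\omega\|<\psi(|h|)$.

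Almost every $\omega$ also satisfies Equation (8), as well as $\|h\cdot\omega\|\ge|h|^{-4}$ for all large $|h|$. Lemma 4 therefore applies to infinitely many solutions and gives

$$\limsup_n(J_n-t_n)\ge\log M-C_1-1/2.$$

Let $M\to\infty$.

The zero–one law is the case $t_n=0$. For Equation (9), take $t_n=\gamma\log\log\log n$ for large $n$. The series becomes $\sum 2/(n\log n(\log\log n)^{3\gamma})$, which converges exactly when $\gamma>1/3$. □

## 4. Application to Independence Tests

The test in [1] declares dependence when $J_n>0$. By Theorem 2, it makes infinitely many errors on almost every pair of frequencies, and multiplying the penalty by a constant does not help. A penalty equal to $\log n\,(\log\log n)^2$ for large $n$ makes only finitely many errors on almost every pair.

### 4.1. Which Frequencies Are Safe?

For a nondecreasing penalty, define

$$\kappa(\omega):=\liminf_{|h|\to\infty}\ \lambda_{|h|}\,|h|^2\,\|h\cdot\omega\|\in[0,\infty].$$

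**Theorem 3.** Let $\lambda_n\ge1/2$ be nondecreasing, and consider any waveforms with $r$ pieces and any initial phase.

1. We have $\limsup J_n\le\log^+(C_2/\kappa(\omega))$. If $\kappa(\omega)>C_2$, then $J_n=0$ for all large $n$.
2. If Equation (8) holds and $\lambda_{n^2}\le4\lambda_n$ for large $n$, then $\limsup J_n\ge\frac13\log(1/\kappa(\omega))-C$.

Under the hypotheses of Claim 2, $J_n$ is therefore bounded if and only if $\kappa(\omega)>0$.

**Proof.** For Claim 1, we may take $0<\kappa'<\kappa(\omega)$. Then $\|h\cdot\omega\|>0$ for every $h\ne0$. Dirichlet's theorem gives arbitrarily large $h$ with $|h|^2\|h\cdot\omega\|\le1$. Hence $\kappa'\le\lambda_n$ for large $n$, and $L:=\sqrt{\kappa'n/\lambda_n}\le\sqrt n$.

Outside a fixed finite set, every $h$ with $0<|h|\le L$ satisfies

$$n\|h\cdot\omega\|\ge(L/|h|)^2\ge(L/|h|)^{3/2}.$$

The finitely many exceptions satisfy Equation (5) for large $n$, because $L^{3/2}\le n^{3/4}$. Lemma 3 gives $J_n\le\log^+(C_2/\kappa')$ for all large $n$.

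For Claim 2, let $\kappa'>\kappa(\omega)$. Since $J_n\ge0$, we may assume $\kappa'\le1/256$. The growth condition gives $\lambda_{T^4}\le16\lambda_T=O(\log^2T)$ for large $T$. Thus Lemma 4 applies to infinitely many $h$ with $s=\lfloor(256\kappa')^{-1/3}\rfloor$. □

A pair is *badly approximable* if $\inf_{h\ne0}|h|^2\|h\cdot\omega\|>0$. Such pairs include $(2^{1/3},4^{1/3})$ [13] and form a set of Hausdorff dimension two [14]. For Suzuki's penalty they have $\kappa=\infty$. The frequencies on which his estimator is eventually zero thus form a null set of full dimension.

Theorem 3 also shows that, among pairs satisfying Equation (8), some constant penalty makes $J_n$ eventually zero exactly when the pair is badly approximable.

### 4.2. Signals with Several Frequencies

A sum of several sine waves is a function on a torus of higher dimension. A single resonance then no longer confines the scatter plot to a neighborhood of a curve. Nevertheless, divergence of the same series forces errors.

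**Theorem 4.** Let $f$ and $g$ be nonconstant real trigonometric polynomials on $\mathbb T^{d_1}$ and $\mathbb T^{d_2}$, and let $d=d_1+d_2$. Set $x_i=f(\theta_i)$ and $y_i=g(\phi_i)$, where $(\theta_i,\phi_i)=z_0+i\omega\in\mathbb T^d$. If $\lambda_n\ge1/2$ is nondecreasing and $\sum1/(n\lambda_n)=\infty$, then for almost every $(\omega,z_0)$ we have $J_n>0$ infinitely often.

The proof is given in the Appendix.

### 4.3. Comparison with HSIC

Suzuki compares his estimator with the Hilbert–Schmidt independence criterion (HSIC) [15]. For smooth signals and fixed Gaussian kernels, the empirical HSIC is $O(n^{-2})$ for almost every $\omega$.

To see this, write it as the squared norm of the empirical cross-covariance of the centered feature maps. These maps and their tensor product are smooth Hilbert-valued functions $G$ on the torus with mean zero. For each of them, the norm of $\sum_{i\le n}G(z_i)$ is at most

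$$\sum_{h\ne0}\frac{|\hat G(h)|}{\|h\cdot\omega\|}.$$

This sum is finite for almost every $\omega$, because the numerators decay faster than any power of $|h|$. A test that rejects when $n$ times the empirical HSIC exceeds a positive constant therefore makes only finitely many errors on these signals.

## 5. Concluding Remarks

We determined which nondecreasing penalties make the nested-histogram estimator eventually zero on almost every pair of periodic signals. The MDL penalty lies just on the wrong side of the boundary.

The result also locates the role of the i.i.d. assumption in [1]. If $\omega$ and $z_0$ are independent and uniform, then the observations $(x_i,y_i)$ are stationary and pairwise independent, and the two coordinate processes are independent. Theorem 2 shows that these properties do not even keep the estimate bounded.

Three questions remain. We have not proved the convergence half of the zero–one law for signals with several frequencies. We have not determined the leading constant in Theorem 1. Finally, all our signals are free of noise, and it would be useful to know how much noise suppresses the false alarms.

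## Appendix

**Proof of Theorem 4.** Let $(\omega,z_0)$ be uniform, with $\omega=(\alpha,\beta)\in\mathbb T^{d_1}\times\mathbb T^{d_2}$. Constants may depend on $f,g$, but not on $k$ or on the large parameter $M$ below.

Let $U(\theta)$ be $f(\theta)$ transformed by its own distribution function. This function is continuous, so $U$ is uniform on $[0,1]$. Put $E_a=\{(a-1)/k\le U<a/k\}$. Let $u_p$ be the conditional expectation of $e(p\cdot\theta)$ given this partition. Then

$$\pi(p):=\frac{\|u_p\|_2^2}k=\sum_a|\hat1_{E_a}(p)|^2$$

is a probability distribution on $\mathbb Z^{d_1}$, by Parseval's identity. Define $u'_q$ and $\pi'$ from $g$ in the same way. For $h=(p,q)$, put

$$\Psi_h(\theta,\phi)=u_p(\theta)u'_q(\phi),\qquad v_h=\|\Psi_h\|_2^2=k^2\pi(p)\pi'(q).$$

Since $\Psi_h$ is the conditional expectation of $e(h\cdot z)$ given the product partition,

$$|\Psi_h|\le1,\qquad\hat\Psi_h(h)=v_h,\qquad|\hat\Psi_h(h')|^2\le v_hv_{h'},\qquad\sum_hv_h=k^2.\tag{10}$$

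*Step 1: locating the spectral mass.* We claim that there is a constant $K$ such that, for large $k$, the set

$$\mathcal H_k=\{(p,q):k/K\le|p|,|q|\le Kk,\ \gcd(p,q)\le K\}$$

has $\pi\otimes\pi'$-measure at least $1/2$. Here the gcd is taken over all coordinates.

Each $E_a$ meets every coordinate line in a bounded number of arcs. Parseval's identity in the other variables gives $\pi\{p_j=m\}\le Ck/m^2$ for $m\ne0$. Hence $\pi\{|p|>K_0k\}\le1/16$ for a suitable $K_0$.

Number the coordinates so that $\partial_1f\not\equiv0$. Write $\theta=(\theta^{(1)},\theta')$, and let $\sigma_a(\theta')$ be the length of the section of $E_a$ at $\theta'$. The Fourier coefficients of this section have modulus at most $\sigma_a(\theta')$, and their squared moduli sum to $\sigma_a(\theta')$. Thus the law of $p_1$ is a mixture, with weights $\sigma_a(\theta')\,d\theta'$, of laws whose atoms are at most $\sigma_a(\theta')$.

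Since $\partial_1f\ne0$ almost everywhere, $(\theta',U)$ has a density. The quantities $k\sigma_a(\theta')$ are conditional expectations of this density, so they are uniformly integrable. For some $K_1$, the law of $p_1$ is therefore the sum of a measure of mass at most $1/16$ and a measure with atoms at most $K_1/k$. The same statements hold for $q$.

Discard the four exceptional parts, of total mass at most $1/4$. In what remains, the mass of $\{\min(|p_1|,|q_1|)<k/K\}$ is at most $2K_1(2/K+1/k)$. The mass on which nonzero $p_1,q_1$ share a divisor greater than $K$ is at most $\sum_{j>K}(2K_0K_1/j)^2$. Taking $K$ large proves the claim.

*Step 2: selecting directions.* On each line $\ell$ through the origin that meets $\mathcal H_k$, choose $h\in\ell\cap\mathcal H_k$ with maximal $v_h$. A line contains at most $2K$ points of $\mathcal H_k$, so the chosen $v_h$ sum to at least $k^2/(4K)$. Keep only those with

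$$\sum_{h'\in\ell\setminus\{0\}}v_{h'}\le8Kv_h\qquad\text{and}\qquad v_h\ge k^{-d}.\tag{11}$$

This loses at most $k^2/(8K)+O(1)$, so the remaining $v_h$ sum to at least $ck^2$.

Put $\Lambda_k=\lambda_{k^{d+4}}$. Use only large $k$ with $\Lambda_k\le k$ that are powers of a fixed power of two exceeding $K^3$. By condensation, $\sum1/\Lambda_k=\infty$ over these $k$, since the terms with $\Lambda_k>k$ have a finite sum. The primitive vector of a selected line has norm in $[k/K^2,Kk]$. Hence the selected lines are distinct across all scales.

For each selected $h$, let $n_h=\lceil Mk^2\Lambda_k/v_h\rceil$. For $M\ge2$ and $k$ large in terms of $M$, we have $k^2\le n_h\le k^{d+4}$. Moreover, $\sum_h1/n_h=\infty$.

*Step 3: pairwise independent events.* Fix a selected $h$, and write $n=n_h$ and $v=v_h$. With $D_n(\xi)=n^{-1}\sum_{i\le n}e(i\xi)$, set

$$V_h=\sum_{h'\in\ell}\hat\Psi_h(h')\,e(h'\cdot z_0)\,D_n(h'\cdot\omega).$$

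Define the events

$$R_h=\{\|h\cdot\omega\|\le1/(6n)\},\qquad G_h=R_h\cap\{|V_h|\ge v/4\}.$$

For $\omega\in R_h$, the $h$-th Fourier coefficient of $V_h$ in $z_0$ has modulus at least $v/2$. The mean of $|V_h|$ over $z_0$ is thus at least $v/2$. Its mean square is at most $8Kv^2$, by Equations (10) and (11) and $\hat\Psi_h(0)=0$. The Paley–Zygmund inequality gives $\Pr(G_h)\ge c/n_h$.

The event $G_h$ depends only on $(h_0\cdot\omega,h_0\cdot z_0)$, where $h_0$ is the primitive vector of $\ell$. The events $G_h$ are therefore pairwise independent.

*Step 4: other frequencies and sample quantiles.* Regard $\Psi_h$ as a function on the $k\times k$ cells. Let $\tilde V_h$ be its mean under the equal-frequency table of the first $n$ observations. We claim that

$$E\big[|\tilde V_h-V_h|\ \big|\ R_h\big]\le Ck\sqrt{v/n}\le Cv/\sqrt M.\tag{12}$$

For $h'\notin\ell$, the variable $h'\cdot\omega$ remains uniform given $R_h$. Orthogonality in $z_0$ shows that $n^{-1}\sum_i\Psi_h(z_i)-V_h$ has conditional mean square at most $v/n$.

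It remains to replace the sets $E_a$ by the sample classes. Since $q\ne0$, the pair $(\alpha,\theta_0)$ is uniform given $R_h$. The $\theta_i$ are thus conditionally uniform and pairwise independent. Consequently, the symmetric difference between the $a$-th sample class and $\{i\le n:\theta_i\in E_a\}$ has conditional mean size at most $C\sqrt n$.

Let $\delta_i$ be the change in the value of $u_p$ at observation $i$ caused by the replacement. Summing over the classes gives

$$E\Big[\frac1n\sum_i|\delta_i|^\gamma\ \Big|\ R_h\Big]\le\frac{Ck}{\sqrt n}\|u_p\|_2^\gamma\qquad(\gamma=1,2).$$

The analogous bound holds for the change $\delta'_i$ in $u'_q$. The change in $\Psi_h$ is

$$\delta_iu'_q(\phi_i)+u_p(\theta_i)\delta'_i+\delta_i\delta'_i.$$

Bound the first term by integrating its modulus over $\phi_0$, the second by integrating over $\theta_0$, and the third by the Cauchy–Schwarz inequality. Each contributes at most $Ck\sqrt{v/n}$. This proves Equation (12).

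Let $B_h=R_h\cap\{|\tilde V_h-V_h|>v/8\}$. By Markov's inequality, $\Pr(B_h)\le CM^{-1/2}\Pr(G_h)$.

*Step 5: false alarms.* Let $\hat P$ be the normalized table and $\hat Q$ the product of its margins. The class sizes differ from $n/k$ by at most one, and $u_p,u'_q$ have mean zero. Hence, for large $M$,

$$\hat Q|\Psi_h|^2\le4v,\qquad|\hat Q\Psi_h|\le(k/n)^2\le v/16.$$

On $G_h\setminus B_h$ we have $|\hat P\Psi_h|\ge v/8$. For a real function $\xi$ on the cells with $|\xi|\le1$, the variational formula for relative entropy gives

$$I_{n,k}\ge\hat P\xi-\log\hat Qe^\xi\ge(\hat P-\hat Q)\xi-\hat Q\xi^2.$$

Take $\xi=\mathrm{Re}(\zeta\Psi_h)/128$ for a suitable complex $\zeta$ of modulus one. Then $I_{n,k}\ge v/4096$. The penalty in Equation (1) is at most $\Lambda_kk^2/n\le v/M$. Thus $J_{n_h}>0$ on $G_h\setminus B_h$ when $M$ is large.

Finally, enumerate the selected vectors, and let $\Sigma_m$ be the sum of $\Pr(G_h)$ over the first $m$ of them. Then $\Sigma_m\to\infty$. By pairwise independence, the number of these $G_h$ that occur, divided by $\Sigma_m$, tends to one in probability. The number of the corresponding $B_h$ that occur exceeds $\Sigma_m/2$ with probability at most $CM^{-1/2}$.

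With probability at least $1-CM^{-1/2}$, infinitely many events $G_h\setminus B_h$ therefore occur. Each scale has finitely many selected vectors and $n_h\ge k^2$, so $J_n>0$ for infinitely many $n$. Letting $M\to\infty$ completes the proof. □
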